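# Representational separation between unitary and channel quantum generative models beyond the light cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** One classical random bit, shared by two distant qubits, lets a shallow quantum generative model produce distributions that shallow local unitary Born machines cannot. The known separation rests on light cones, so it stops at linear depth on a chain and disappears under all-to-all connectivity. We prove a separation that survives after all light cones overlap. We construct a one-dimensional $N$-qubit channel model of depth $O(d)$, with one shared bit acting on two sites, whose output distribution requires $\Omega(N^2d/\log N)$ gates in any unitary Born machine with pure product input. The bound allows arbitrary two-qubit gates, connectivity and amplitude phases. One bit can therefore save a factor $\Omega(N/\log N)$ in depth. At total variation error $2^{-N}\le\varepsilon\le N^{-C}$, the saving in gates is $\Omega(\log(1/\varepsilon)/\log N)$, which is tight for this model up to a factor $\log N$ when clean work qubits are allowed. The same gap separates $L$ random bits from $L-1$, for every fixed $L$. For real gates, the exact separation is exponential already at constant depth.

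## I. Introduction

A quantum circuit Born machine generates samples by measuring a parametrized pure state. On present hardware, its expressivity is limited by the number of available gates and by the pairs of qubits on which they can act. Classical randomness is almost free by comparison, which makes it natural to ask how many gates it can replace.

Majumder, Krumm, Poulsen Nautrup and Briegel [1] studied a brickwall circuit in which one random bit controls Pauli operators on two sites $a,b$. Their main theorem gives an output distribution at constant total variation distance from every unitary brickwall model of depth $D<\operatorname{dist}(a,b)/4$. The certified distance is at most $1/6$. The proof uses the fact that outputs with disjoint backward light cones are independent.

This argument cannot give a depth bound larger than the diameter of the hardware graph. It leaves open whether the shared bit saves only the time needed to send a signal from $a$ to $b$. We therefore ask:

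*Does one shared bit remain useful against unitary models that are deep enough, or well enough connected, to correlate every pair of qubits?*

We show that it does. A mixture of two Born distributions is a sum of four real squares, whereas a single Born distribution is a sum of two. We turn this mismatch into a lower bound on the number of gates. The main difficulty is that the unitary model may choose all $2^N$ phases, and its gates may depend on the target in an arbitrary, discontinuous way.

The table lists the unitary depth needed for exact representation, with one shared bit on two sites.

| Channel depth | Unitary model | Bound from Ref. [1] | This work |
|---|---|---|---|
| $O(d)$ | chain | $\Omega(N)$ | $\Omega(N+Nd/\log N)$ |
| $O(1)$ | square grid | $\Omega(\sqrt N)$ | $\Omega(N/\log N)$ |
| $O(1)$ | all-to-all | none | $\Omega(N/\log N)$ |
| $O(1)$, real gates | real gates, any graph | at most linear | $2^{\Omega(N)}$ |

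The same distributions also satisfy the constant-error conclusion of Ref. [1], with the gap raised to $2/5$. All these results compare quantum models with one another. They make no claim of classical hardness.

Section II defines the models, Sec. III states the results, and Sec. IV discusses their limits. Section V reviews related work. Appendices A–C contain the proofs.

## II. Methods

### A. Unitary and channel generative models

We use the channel models of Ref. [1]. A nearest-neighbour brickwall circuit acts on $|0^N\rangle$, and $L$ independent random bits each decide whether a fixed Pauli string is inserted between two layers. The model is *minimal* if $L=1$ and the string acts on two sites.

The competing class is larger than the unitary class with the same input.

**Definition 1 (Born machine).** A *Born machine of size $S$* applies $S$ arbitrary two-qubit unitaries, on arbitrary pairs, to a pure product state. Its $N$ output qubits are measured in the computational basis. It may use any number of *work qubits*, which are postselected on $|0\rangle$; this includes clean ancillas. It has *discarded qubits*, which are traced out, only where we say so. It is *real* if its gates and input are real.

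We write $\operatorname{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Logarithms have base 2, and $\log(1/0)=\infty$. The number $L$ is fixed, and implied constants may depend on it.

### B. Learning model

A *register* consists of $L+1$ qubits. Fix non-identity Pauli strings $H_1,\dots,H_q$ on a register. Except in Theorem 2, we take $q=2^{L+1}$ and use all the strings in $\{X,Y\}\otimes\{I,X\}^{\otimes L}$. Define

$$
U(\varphi)=e^{-i\varphi_qH_q/2}\cdots e^{-i\varphi_1H_1/2},\qquad
F(\varphi)=\sum_{v\in\{0,1\}^L}|\langle 1,v|U(\varphi)|0^{L+1}\rangle|^2. \tag{1}
$$

The chain holds two *flag* qubits, at sites $1$ and $N$, and a gate-teleportation wire [2,3] running from right to left. The wire starts with a register in $|0^{L+1}\rangle$ and continues through $q$ sections. Each section has $T$ *ruler cells* followed by $T$ *trainable cells*, where

$$
T=\left\lfloor\frac{N-L-3}{2q(2L+3)}\right\rfloor .
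$$

A cell consists of an entry register, a *coin* qubit and an exit register. The last exit register has its first qubit at site $L+2$ and its other qubits at sites $2,\dots,L+1$. Leftover qubits stay in $|0\rangle$.

Fix an integer $1\le d\le T$. In each section, form $\lfloor T/d\rfloor$ blocks of $d$ consecutive trainable cells. Let $\mathcal I$ be the set of ordered pairs $(t,l)$ of cell indices in a common block, including $t=l$. Then

$$
k:=|\mathcal I|=d^2\lfloor T/d\rfloor,\qquad Td/2\le k\le Td.
$$

The parameters are $\theta=(\theta^a_{tl})\in\mathbb T^{qk}$. The circuit has four stages.

1. Prepare Bell pairs between the two registers of each cell. Prepare each coin in $|+\rangle$ and each flag in $\sqrt{1-\kappa}\,|0\rangle+\sqrt\kappa\,|1\rangle$, with $\kappa=1/200$.
2. In section $a$, apply $e^{-i\pi2^{-t}H_a/2}$ to the exit register of ruler cell $t=1,\dots,T$. For $(t,l)\in\mathcal I$, apply $e^{-i\theta^a_{tl}Z\otimes H_a/2}$ to the coin of trainable cell $l$ and the exit register of trainable cell $t$.
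3. Rotate each entry register, together with the register preceding it, from the Bell basis to the computational basis.
4. Apply $\mathrm{CNOT}_{1\to2}$, then $(X_1X_N)^{s^1}\prod_{i=2}^LX_{i+1}^{s^i}$, then $\mathrm{CNOT}_{1\to2}$. The $s^i$ are independent fair bits.

All qubits are then measured, giving a distribution $Q_\theta$. There are no intermediate measurements. For $L=1$, this is a minimal model on the sites $1$ and $N$.

Stages 1, 3 and 4 have constant depth. The gates of stage 2 commute. Within each block, an odd–even swap network [4] on the $3d$ registers and coins makes every pair adjacent in $3d$ rounds, and can then be undone. The total depth is therefore $O(d)$.

The construction also fits the convention of Ref. [1] in which randomness acts only through angle flips. Indeed, $X^s=R_y(\pi/2)Z^sR_y(-\pi/2)$. Moving $Z^s$ to the end flips one angle and leaves a diagonal byproduct.

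## III. Results

### A. Analytical results

**Theorem 1 (*Informal*: separation beyond the light cone).** *Let $L=1$. For all but a fraction $2^{-N}$ of the parameters $\theta$, the minimal channel model of depth $O(d)$ has the following properties.*

*(a) Every unitary brickwall model of depth $D<(N-1)/4$ is at distance at least $2/5$ from $Q_\theta$.*

*(b) For a constant $C$ and all $0\le\varepsilon\le N^{-C}$, every Born machine within distance $\varepsilon$ of $Q_\theta$ has size*

$$
\Omega\!\left(Nd\,\frac{\min\{N,\log(1/\varepsilon)\}}{\log N}\right).
$$

*The same holds for every fixed $L$, and (b) then allows $L-1$ discarded qubits.*

Appendix B gives the formal statement and proof. A layer on $O(N)$ qubits has $O(N)$ gates, which gives the first consequence.

**Corollary 1 (Arbitrary connectivity).** *A Born machine on $O(N)$ qubits that represents this $Q_\theta$ exactly, or to error $2^{-N}$, has depth $\Omega(Nd/\log N)$ on every hardware graph.*

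The bound is superlinear once $d/\log N\to\infty$. It reaches $\Omega(N^2/\log N)$ while the channel depth is still below $(N-1)/4$.

A stochastic Pauli string can be simulated by one discarded control qubit and at most $N$ gates. Taking $d=1$ therefore gives a hierarchy.

**Corollary 2 (Hierarchy in the number of random bits).** *For every fixed $L$, some constant-depth channel model with $L$ strings has an output distribution whose exact representation with $L-1$ strings requires $\Omega(N^2/\log N)$ gates. This holds for all supports, application probabilities and connectivities.*

The next result covers real-amplitude ansätze, such as circuits of $R_y$ and CNOT gates.

**Theorem 2 (Exponential separation for real gates).** *For large $N$, there is a constant-depth minimal channel model with real gates that satisfies Theorem 1(a) and has the following property. For almost every $\theta$, every real Born machine that represents $Q_\theta$ exactly has size at least $2^{N/11}$.*

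### B. Tightness

**Proposition 3 (Upper bound).** *For every $\theta$ and $2^{-N}\le\varepsilon\le1/N$, a Born machine with clean work qubits and size $O(Nd\log(1/\varepsilon))$ approximates $Q_\theta$ to error $\varepsilon$.*

Thus the dependence on $\varepsilon$ in Theorem 1(b) is necessary for this model, up to a factor $\log N$. The number of discarded qubits is optimal, since $L$ of them allow exact simulation with $O(Nd)$ gates.

**Remark 1 (Optimal constant gap).** If the single string may act on a constant number of sites, the gap in (a) can be made arbitrarily close to $1/2$ for depths $D\le cN$, while (b) still holds. The constant $c>0$ depends on the gap. No one-bit model can exceed $1/2$ against its own unitary class, because its likelier branch is within that distance.

## IV. Conclusion

The advantage of shared randomness extends beyond the light cone. A single bit can save a nearly linear factor in gates and depth, even when long-range gates are free. For real circuits, it can save an exponential factor.

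The new bounds require small error and pure inputs, since a mixed input qubit acts as a discarded qubit. For complex gates and constant channel depth, we do not obtain a superlinear depth bound. In particular, it remains open whether Theorem 2 extends to complex gates.

## V. Related work

The closest result is Theorem 1 of Ref. [1], which builds on the measurement-based channel models of Ref. [5]. Our part (a) uses the same light-cone argument with a sharper two-bit estimate. Without geometric locality, Eldar and Harrow [6] give logarithmic depth bounds for distributions with well-separated modes. Lee and Kim [7] study the expressivity and trainability of mixtures within the IQP family.

Glasser et al. [8] and Loconte, Mengel and Vergari [9] separate real Born machines from non-negative and sum-of-squares models in tensor-network and structured-circuit size. Their arguments use square-root rank [10]. Schmidt ranks never exceed $2^{N/2}$, so a bond-dimension bound yields at most linear depth on a chain. Theorem 2 combines the idea of independent square roots with the dimension method of Shoup and Smolensky [11].

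Jia and Wolf [12] obtain exponential exact state complexity from transcendence degree. Al-Ghattas, Gamarnik and Kiani [13] obtain $\Omega(N^2/\log N)$ gates for spin-glass near-ground states from metric entropy. Both methods tolerate discarded ancillas, whereas our targets are easy once these are allowed. Fox and Karamchedu [14] separate shallow sampling classes for finite algebraic gate sets, whereas our competitor has arbitrary continuous gates.

The use of Bézout's theorem for lower bounds goes back to Strassen [15]. Changing coordinates to control derivatives is an idea from the Yomdin–Gromov parametrization [16]. The maximal-determinant basis in Lemma 1 is Auerbach's construction, also known as a barycentric spanner [17]. To our knowledge, the resulting obstruction for arbitrary phases, Lemma 3, is new.

# Supplementary Materials

## Appendix A: Background and definitions

**Standard tools.** We use three classical facts.

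- *Bézout's inequality* [18]. A square polynomial system has at most as many nondegenerate solutions as the product of its degrees.
- *The area formula* [19]. For a smooth map between manifolds of equal dimension, the integral of the absolute Jacobian over a measurable set equals the integral, over the target, of the number of regular preimages in that set.
- *Sard's theorem* [19]. The critical values of a smooth map $\mathbb R^n\to\mathbb R^n$ form a null set.

**Polynomials.** A polynomial on $\mathbb R^n\times\mathbb T^m$ is a real polynomial in the variables $u_i$, $\cos\xi_i$ and $\sin\xi_i$. Those of degree at most $K$ span a space of dimension at most $(K+1)^{n+2m}$. Put $\nu=n+m$.

**Solution manifolds.** Let $G$ be a vector of $n$ polynomials of degree at most $K$, where $K\ge2$, and let $J=\det\partial_uG$. An open subset $\Sigma$ of $\{G=0,\ J\ne0\}$ is an $m$-dimensional manifold with local coordinates $\xi$. Let $\mu$ be the measure given by $d\xi$ in these coordinates. For an $m$-tuple $\zeta$ of functions, write

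$$
[\zeta]=\det(\partial\zeta/\partial\xi),
$$

where the derivatives are taken along $\Sigma$.

**Definition 2 (Admissible family).** A finite indexed family $\mathcal F$ is *admissible* on a measurable set $\Omega\subseteq\Sigma$ if:

- its members have the form $p/p_0$, with one common denominator $p_0$ that has no zero on $\Omega$;
- all these polynomials have degree at most $K$;
- $|f|\le1$ on $\Omega$ for every $f\in\mathcal F$.

A *tuple* consists of $m$ distinct members of $\mathcal F\sqcup\{\xi_1,\dots,\xi_m\}$, listed in a fixed order. We write $\ell(\zeta)$ for the number of its members that come from $\mathcal F$.

The point of the first lemma is that its bound does not depend on $|\mathcal F|$.

**Lemma 1 (Maximal Jacobian).** *For an admissible family,*

$$
\int_\Omega\max_\zeta|[\zeta]|\,d\mu\le(\nu K)^{O(\nu)}.
$$

*Proof.* On $\Sigma$ we have $\partial u/\partial\xi=-(\partial_uG)^{-1}\partial_\xi G$. Every entry of $\partial\zeta/\partial\xi$ is therefore a polynomial of degree at most $(n+2)K$ divided by $Jp_0^2$. Hence

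$$
[\zeta]=\frac{p_\zeta}{(Jp_0^2)^m},\qquad \deg p_\zeta\le m(n+2)K. \tag{A1}
$$

The $p_\zeta$ span a space of dimension $(\nu K)^{O(\nu)}$. Among them, choose a basis of this span whose determinant, in some fixed coordinates, has maximal absolute value. By Cramer's rule, every $p_\zeta$ is a combination of this basis with coefficients in $[-1,1]$. So $\max_\zeta|[\zeta]|$ is at most the sum of $|[\zeta]|$ over the basis tuples. It suffices to bound the integral for one tuple.

On $\Omega$, the values of $\zeta$ lie in a product of circles and copies of $[-1,1]$, of volume at most $(2\pi)^m$. Fix such a value $v$ and regard $\cos\xi_i,\sin\xi_i$ as separate variables. A regular preimage of $v$ solves the square system consisting of:

- the $n$ equations $G=0$ and the $m$ circle equations;
- $p-v_fp_0=0$ for each member $f=p/p_0$ of $\zeta$;
- $\sin(\xi_i-v_i)=0$ for each member $\xi_i$ of $\zeta$.

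This solution is nondegenerate because $J$, $p_0$ and $[\zeta]$ are nonzero there. Bézout's inequality allows at most $2^mK^\nu$ such points. The area formula gives $\int_\Omega|[\zeta]|\,d\mu\le(4\pi)^mK^\nu$. ∎

**Lemma 2 (Directions of slow variation).** *Let $\mathcal F$ be admissible and $\Lambda>1$. At each point of $\Omega$, select the tuple that maximizes $\Lambda^{-\ell(\zeta)}|[\zeta]|$, breaking ties in a fixed order. Let $\Omega_\zeta$ be the set where $\zeta$ is selected.*

*(i) The set where the selected tuple has $\ell(\zeta)\ge\ell_0$ has measure at most $(\nu K)^{O(\nu)}\Lambda^{-\ell_0}$.*

*(ii) For each member $\xi_i$ of $\zeta$, the formula*

$$
V_if=\frac{[\zeta\text{ with }f\text{ in place of }\xi_i]}{[\zeta]} \tag{A2}
$$

*defines a smooth vector field on a neighbourhood of $\Omega_\zeta$. For members $\xi_{i'}$ of $\zeta$, we have $V_i\xi_{i'}=\delta_{ii'}$ throughout this neighbourhood. For $f\in\mathcal F$, we have $|V_if|\le\Lambda$ on $\Omega_\zeta$.*

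*Proof.* Comparison with the tuple $(\xi_1,\dots,\xi_m)$ gives $|[\zeta]|\ge\Lambda^{\ell(\zeta)}$ on $\Omega_\zeta$. Part (i) follows from Lemma 1 and Markov's inequality.

The same estimate shows that (A2) is defined near $\Omega_\zeta$. A determinant with a repeated row vanishes, so $V_i$ annihilates the other members of $\zeta$, while $V_i\xi_i=1$. If $f\in\mathcal F$ is not in $\zeta$, replacing $\xi_i$ by $f$ raises $\ell$ by one. Maximality then gives $|V_if|\le\Lambda$. ∎

Applying Lemma 2 twice controls second derivatives. This gives the central estimate.

**Lemma 3 (Obstruction for arbitrary phases).** *Fix $q\ge2$ and a trigonometric polynomial $F:\mathbb T^q\to[0,1]$ with $F(0)=0$ and invertible Hessian at $0$. There is a constant $C_0$, depending only on $F$, with the following property.*

*Let $n,k,B$ be positive integers, let $K\ge2$, and put $\nu=n+qk$. Let $\mathcal Y\subset\mathbb T^q$ be a translate of the grid of spacing $2\pi/B$. For $1\le j\le k$ and $y\in\mathcal Y$, let $\psi_{j,y}:\mathbb R^n\to\mathbb R^{q-1}$ be a polynomial map of degree at most $K$. For $\xi=(\xi^1,\dots,\xi^k)\in(\mathbb T^q)^k$, put*

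$$
e_{j,y}(u,\xi)=|\psi_{j,y}(u)|^2-F(\xi^j+y),\qquad \mathcal R=\sum_{j,y}e_{j,y}^2.
$$

*Then, for uniformly random $\xi$,*

$$
\Pr\big[\exists u:\ \mathcal R(u,\xi)<B^{-4}\big]\le(\nu K)^{C_0\nu}B^{-k/(36q)}.
$$

*Proof.* Implied constants depend only on $F$. We may assume that $B$ exceeds any given constant, since otherwise the bound is trivial for large $C_0$. Put $m=qk$ and $\Lambda=B^{1/3}$.

*Step 1: A manifold of approximate solutions.* Let $\Xi$ be the set of $\xi$ that have a solution with $|u|\le R$. It suffices to bound the measure of $\Xi$ independently of $R$. Put

$$
\tau=\frac{B^{-4}}{(R+1)^2},\qquad \Phi_\xi(u)=u+\frac{\nabla_u\mathcal R(u,\xi)}{2\tau}.
$$

The set of pairs $(\xi,u_*)$ for which $u_*$ is a critical value of $\Phi_\xi$ is $\sigma$-compact, hence measurable. By the theorems of Sard and Fubini, some $u_*$ with $|u_*|\le1$ is a regular value for almost every $\xi$. Define

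$$
G=\Phi_\xi(u)-u_*,\qquad \Sigma=\{G=0,\ J\ne0,\ \mathcal R<2B^{-4}\}.
$$

The degree of $G$ is $O(K)$.

For $\xi\in\Xi$, the function $\mathcal R(u,\xi)+\tau|u-u_*|^2$ attains a minimum smaller than $2B^{-4}$. A minimizer satisfies $G=0$, and for almost every $\xi$ it also satisfies $J\ne0$. The projection of $\Sigma$ thus covers almost all of $\Xi$, so $\Pr[\Xi]\le\mu(\Sigma)$.

*Step 2: First derivatives.* On $\Sigma$ we have $|e_{j,y}|\le2B^{-2}$ and $|\psi_{j,y}|\le2$. Let $\mathcal F_1$ consist of the functions $B^2e_{j,y}/2$ and the components of $\psi_{j,y}/2$. This family has $mB^q$ members and is admissible on $\Sigma$ with degree $O(K)$.

Apply Lemma 2. The points whose selected tuple has $\ell\ge k/(12q)$ have measure at most

$$
(\nu K)^{O(\nu)}B^{-k/(36q)}. \tag{A3}
$$

The number of tuples with $\ell<k/(12q)$ is at most

$$
2^m(mB^q)^{k/(12q)}\le\nu^{O(\nu)}B^{k/12}. \tag{A4}
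$$

Fix one such tuple $\zeta$, with its set $\Omega_\zeta$ and its fields $V_i$.

*Step 3: Second derivatives.* Let

$$
\mathcal F_2=\{V_if/\Lambda:\ f\in\mathcal F_1,\ \xi_i\in\zeta\}.
$$

By (A1) and (A2), these functions have the common denominator $p_\zeta$ and degree $O(\nu^2K)$. They are admissible on $\Omega_\zeta$ by Lemma 2(ii). Apply Lemma 2 to $\mathcal F_2$ on $\Omega_\zeta$. We claim that every selected tuple $\zeta'$ has $\ell(\zeta')\ge k/2$.

Suppose this fails at some point. Fewer than $k$ of the coordinates $\xi_i$ are then missing from $\zeta$ or from $\zeta'$. So for some $j$, both tuples contain all $q$ coordinates of $\xi^j$. Let $V_1,\dots,V_q$ and $W_1,\dots,W_q$ be the corresponding fields for $\zeta$ and $\zeta'$.

Choose $y\in\mathcal Y$ so that, at our point, each coordinate of $\xi^j+y$ is within $\pi/B$ of $0$. Write $\psi=\psi_{j,y}$ and $e=e_{j,y}$. Since $F$ has a minimum at $0$, we have $F(\xi^j+y)=O(B^{-2})$. At our point, therefore,

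$$
|\psi|=O(B^{-1}),\qquad |W_bV_a\psi|=O(\Lambda^2),\qquad |W_bV_ae|=O(\Lambda^2B^{-2}).
$$

Near the point, $V_a\xi^j_c=W_a\xi^j_c=\delta_{ac}$ identically. Applying $W_bV_a$ to $|\psi|^2=F(\xi^j+y)+e$ gives

$$
\begin{aligned}
2\langle W_b\psi,V_a\psi\rangle
&=\partial_a\partial_bF(\xi^j+y)+W_bV_ae-2\langle\psi,W_bV_a\psi\rangle\\
&=\partial_a\partial_bF(0)+O(B^{-1/3}).
\end{aligned}
$$

The $q\times q$ matrix on the left has rank at most $q-1$, because $\psi$ takes values in $\mathbb R^{q-1}$. The matrix on the right is invertible for large $B$. This contradiction proves the claim.

*Step 4: Summation.* By the claim and Lemma 2(i), $\mu(\Omega_\zeta)\le(\nu K)^{O(\nu)}B^{-k/6}$. Multiplying by (A4) and adding (A3) gives

$$
\mu(\Sigma)\le(\nu K)^{O(\nu)}\big(B^{-k/12}+B^{-k/(36q)}\big).\qquad∎
$$

**Lemma 4 (Polynomial form of a Born machine).** *For each $S\ge N+L$ there are at most $(2S)^{2S}$ layouts, each defining integer polynomial maps $\psi_x:\mathbb R^{32S}\to\mathbb R^{2^L}$ of degree at most $S$, with the following property.*

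*Let $P$ be the output of a Born machine of size at most $S-N-L$ with fewer than $L$ discarded qubits, and let $\gamma>0$. Then some layout and some $u$ satisfy $\gamma P(x)=|\psi_x(u)|^2$ for all $x$. For real machines without discarded qubits, one may take $\psi_x:\mathbb R^{16S}\to\mathbb R$.*

*Proof.* Add idle discarded qubits until there are $L-1$. Add identity gates until there are exactly $S$ gates and every output or discarded qubit is touched. Drop untouched work qubits. Absorb each input state into the first gate on its qubit, so that all inputs are $|0\rangle$.

At most $2S$ qubits remain, which we label with the outputs first and the discarded qubits next. The *layout* is the list of pairs on which the gates act.

Project the outputs onto $|x\rangle$ and the work qubits onto $|0\rangle$. This leaves a vector $\psi_x\in\mathbb C^{2^{L-1}}\cong\mathbb R^{2^L}$ that is linear in each gate matrix, with $|\psi_x|^2$ proportional to $P(x)$. Let $u$ list the real and imaginary parts of all gate entries. Rescaling one gate sets the constant of proportionality to $\gamma$. In the real case, omit the imaginary parts. ∎

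## Appendix B: Proof of Theorem 1

**Theorem 1 (*Formal*: separation beyond the light cone).** *Fix $L\ge1$. There are constants $c,C>0$ such that, for $N\ge C$ and $1\le d\le cN$, the model of Sec. II B has depth at most $Cd$ and satisfies the following.*

*(a) For every $\theta$, the output $P$ of any unitary brickwall model with product input and depth $D<(N-1)/4$ satisfies $\operatorname{TV}(P,Q_\theta)\ge2/5$.*

*(b) With probability at least $1-2^{-N}$ over uniform $\theta$, the following holds for all $0\le\varepsilon\le N^{-C}$. Every Born machine with fewer than $L$ discarded qubits and $\operatorname{TV}(P,Q_\theta)\le\varepsilon$ has size at least*

$$
c\,Nd\,\frac{\min\{N,\log(1/\varepsilon)\}}{\log N}.
$$

We first compute the output probabilities that the proof uses. Let $\Gamma$ be the set of possible joint values of the Bell outcomes and coins, and put $\lambda=\kappa(1-\kappa)2^{-L}$.

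**Lemma 5 (Output probabilities).** *The set $\Gamma$ can be identified with a cube of $\pm1$ vectors. Its coordinates include a sign $\rho^a_t$ for each ruler cell, and a sign $\sigma^a_t$ and a coin value $z^a_t$ for each trainable cell. There is an injection $r\mapsto x(r)$ from $\Gamma$ to $\{0,1\}^N$, independent of $\theta$, such that*

$$
Q_\theta(x(r))=\frac{\lambda}{|\Gamma|}F(\varphi(r)),\qquad
\varphi_a(r)=\sum_{t=1}^T\pi2^{-t}\rho^a_t+\sum_{(t,l)\in\mathcal I}\theta^a_{tl}\sigma^a_tz^a_l. \tag{B1}
$$

*Proof.* The coins enter only through $Z$, so we may measure them first. Each cell in section $a$ then carries a rotation about $H_a$.

Each Bell measurement has a uniform outcome. It teleports the wire state with a Pauli byproduct determined by that outcome, after which the cell's rotation acts. Let $E_i$ be the product of the first $i$ byproducts, modulo phases. The sequence $(E_i)$ is in bijection with the Bell outcomes.

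Move all byproducts to the end. The angle in the $i$th cell acquires the sign $+1$ or $-1$ according to whether $E_i$ commutes or anticommutes with that cell's axis. This sign is a nontrivial character of $E_i\in\mathbb F_2^{2L+2}$, so it can serve as one of its coordinates. These are the signs $\rho$ and $\sigma$. Given $r$, the last register before stage 4 is in the state $E_{\rm last}U(\varphi(r))|0^{L+1}\rangle$.

Stage 4 flips sites $1,2,N$ when $s^1=1$, and flips site $i+1$ when $s^i=1$ for $i\ge2$. Define $x(r)$ by the outcomes $r$, zeros on the idle qubits, and

$$
x_1=0,\qquad x_N=1,\qquad x_2=\dots=x_{L+1}=0.
$$

Set $x_{L+2}=0$ if $E_{\rm last}$ flips the first qubit of the register, and $x_{L+2}=1$ otherwise.

In every branch, the flags take these values with probability $\kappa(1-\kappa)$. The $2^L$ equally likely branches supply the $2^L$ terms of the sum defining $F$ in Eq. (1). This gives (B1). ∎

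*Proof of Theorem 1(a).* A brickwall layer extends a light cone by at most two sites in each direction. For $D<(N-1)/4$, the light cones of sites $1$ and $N$ are disjoint, so these outputs are independent [1].

Let $\alpha$ and $\beta$ be their probabilities of $00$ and $11$. Independence and the Cauchy–Schwarz inequality give $\sqrt\alpha+\sqrt\beta\le1$. The maximum of $v^2+w^2$ over the polygon $0\le v,w\le2^{-1/2}$, $v+w\le1$, occurs at a vertex and equals $2-\sqrt2$. Therefore

$$
\min\{\alpha,\tfrac12\}+\min\{\beta,\tfrac12\}\le2-\sqrt2.
$$

The unitary marginal is thus at distance at least $\sqrt2-1$ from the uniform distribution on $\{00,11\}$. The flag marginal of $Q_\theta$ is at distance $2\kappa(1-\kappa)<0.01$ from that distribution. Marginalization cannot increase distance, so $\operatorname{TV}(P,Q_\theta)\ge\sqrt2-1.01>2/5$. ∎

*Proof of Theorem 1(b).* The function $F$ in Eq. (1) is a trigonometric polynomial with values in $[0,1]$. The vectors $H_a|0^{L+1}\rangle$ are exactly the vectors $|1,v\rangle$ and $i|1,v\rangle$, which are orthonormal for the real inner product. Hence

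$$
F(\varphi)=|\varphi|^2/4+O(|\varphi|^3),
$$

and Lemma 3 applies to $F$. Since $2^L\le q-1$, the maps of Lemma 4 may be viewed as maps into $\mathbb R^{q-1}$.

*Step 1: Grids inside the output distribution.* The $k$ functions $(\sigma,z)\mapsto\sigma_tz_l$, for $(t,l)\in\mathcal I$, are distinct characters and hence linearly independent. Choose sign patterns $(\sigma^{(j)},z^{(j)})$, $1\le j\le k$, for which the $k\times k$ matrix $(\sigma^{(j)}_tz^{(j)}_l)$ is invertible.

Fix $r\in\Gamma$ and $b\le T$, and put $B=2^b$. In every section, multiply the trainable signs and coins of $r$ by the $j$th pattern, and let the first $b$ ruler signs vary freely. The sums $\sum_{t\le b}\pm\pi2^{-t}$ form $B$ equally spaced points of $\mathbb T$. We obtain elements $r_{j,y}\in\Gamma$ with

$$
\varphi(r_{j,y})=\xi^j+y,\qquad
\xi^j_a=\sum_{(t,l)\in\mathcal I}\theta^a_{tl}\,\sigma^a_tz^a_l\,\sigma^{(j)}_tz^{(j)}_l.
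$$

Here $y$ ranges over a translate $\mathcal Y$ of the grid of spacing $2\pi/B$. This translate does not depend on $\theta$.

For fixed $r$, the map $\theta\mapsto\xi$ is given by a nonsingular integer matrix. It is a surjective homomorphism of the torus, so uniform $\theta$ gives uniform $\xi$.

*Step 2: Some grid is approximated well.* Suppose that $B>2k/\lambda$ and $\operatorname{TV}(P,Q_\theta)\le B^{-q-3}$. The elements $r_{j,y}$ are the products of $r$ with $kB^q$ fixed sign vectors, and multiplication by each of these permutes $\Gamma$. By (B1) and the injectivity of $x(\cdot)$,

$$
\frac1{|\Gamma|}\sum_{r\in\Gamma}\sum_{j,y}
\left|\frac{|\Gamma|}{\lambda}P(x(r_{j,y}))-F(\xi^j+y)\right|
\le\frac{2kB^q}{\lambda}B^{-q-3}<B^{-2}.
$$

For some $r$, the sum of the squares of the inner terms is therefore less than $B^{-4}$.

*Step 3: Union bound.* Let $C_1\ge3$ be a constant chosen below. For each integer $b$ with $C_1\log N\le b\le T$, put

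$$
S_b=\left\lfloor\frac{kb}{C_1\log N}\right\rfloor .
$$

Call $\theta$ *$b$-bad* if some Born machine of size at most $S_b-N-L$, with fewer than $L$ discarded qubits, is within distance $2^{-(q+3)b}$ of $Q_\theta$.

Since $k\le N^2$ and $B\ge N^3$, Step 2 applies for large $N$. Use Lemma 4 with $\gamma=|\Gamma|/\lambda$. For every $b$-bad $\theta$, there are then an $r$ and a layout for which the event of Lemma 3 occurs, with

$$
\psi_{j,y}=\psi_{x(r_{j,y})},\qquad n=32S_b,\qquad K=S_b.
$$

These polynomials do not depend on $\theta$. Using $S_b\le N^3$, $|\Gamma|\le2^N$ and $k=\Omega(N)$, we get

$$
\begin{aligned}
\Pr[\theta\text{ is }b\text{-bad}]
&\le|\Gamma|\,(2S_b)^{2S_b}(\nu S_b)^{C_0\nu}\,2^{-kb/(36q)}\\
&\le2^{C_2(S_b+k)\log N-kb/(36q)},
\end{aligned}
$$

where $C_2\ge1$ depends only on $L$.

Now $(S_b+k)\log N\le2kb/C_1$. Choosing $C_1=144qC_2$ bounds the probability by $2^{-kb/(72q)}\le N^{-2k}$. For large $N$, the sum over $b$ is less than $2^{-N}$.

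*Step 4: Choice of scale.* Let $\theta$ be $b$-bad for no $b$. Given $\varepsilon\le N^{-C}$, take

$$
b=\min\left\{T,\left\lfloor\frac{\log(1/\varepsilon)}{q+3}\right\rfloor\right\}.
$$

If $C$ is large enough, then $b\ge C_1\log N$ and $S_b\ge2(N+L)$. Every machine within distance $\varepsilon$ then has size greater than $S_b-N-L\ge S_b/2$. Since $k=\Omega(Nd)$ and $b=\Omega(\min\{N,\log(1/\varepsilon)\})$, the theorem follows. ∎

*Proof of Remark 1.* Use an even constant number $h$ of flags, spaced as evenly as possible from site $1$ to site $N$, and let the string flip all of them. Shorten the wire accordingly and route it past the flags, at constant overhead.

For $D<\frac14\lfloor(N-1)/(h-1)\rfloor$, the flag outputs of a unitary model are mutually independent. The probabilities of $0^h$ and $1^h$ then have product at most $4^{-h}$, so one of them is at most $2^{-h}$. Under the channel, each is at least $\frac12-h\kappa$. The gap is at least $\frac12-2^{-h}-h\kappa$, which approaches $1/2$ for suitable constants $h$ and $\kappa$.

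For (b), let $x(r)$ have exactly $h/2$ flags equal to one. Equation (B1) holds with $\lambda=[\kappa(1-\kappa)]^{h/2}/2$, and the rest of the proof is unchanged. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 3

### 1. Real gates

Use the model of Sec. II B with $L=d=1$, $q=2$, $H_1=Y\otimes I$ and $H_2=Y\otimes X$. Every rotation in stage 2 is an $R_y$ gate conjugated by CNOT gates, so all gates are real. The proofs of Theorem 1(a) and Lemma 5 apply unchanged. Expanding the second qubit in the $X$ basis gives

$$
F(\varphi)=\tfrac12(1-\cos\varphi_1\cos\varphi_2).
$$

Its zeros are $(0,0)$ and $(\pi,\pi)$.

Fix all coordinates of $r$ except the ruler signs. Then $\varphi(r)=\xi+y$, where $\xi$ is uniform on $\mathbb T^2$ for uniform $\theta$, and $y$ runs through a grid of $4^T$ points. Keep one point from each pair $\{y,y+(\pi,\pi)\}$. This leaves $M=2^{2T-1}\ge2^{N/10-4}$ functions

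$$
g_y(\xi)=\sqrt{F(\xi+y)}
$$

with finite, pairwise disjoint zero sets.

We claim that the $2^M$ products of subsets of the $g_y$ are linearly independent over $\mathbb R$. Otherwise, take a nontrivial relation involving as few indices as possible, and let $y$ be one of them. Write the relation as $\alpha+\beta g_y=0$, where $\alpha$ and $\beta$ do not involve $g_y$. By minimality, $\beta\not\equiv0$.

Both $\alpha$ and $\beta$ are analytic away from the zeros of the other $g_{y'}$. That domain is dense, connected and contains $-y$. So $\beta$ has a nonzero Taylor series at $-y$. In local coordinates $t=\xi+y$, the lowest homogeneous parts of $\alpha^2=\beta^2F$ satisfy

$$
\alpha_0^2=\tfrac14\beta_0^2\,(t_1^2+t_2^2).
$$

The factor $t_1^2+t_2^2$ is irreducible over $\mathbb R$. It has even multiplicity on the left and odd multiplicity on the right. This contradiction proves the claim.

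Each nontrivial rational combination of the products is thus a nonzero analytic function outside a finite set, and it vanishes only on a null set. There are countably many such combinations. For almost every $\theta$, the $2^M$ numbers obtained by evaluating the products at $\xi$ are therefore linearly independent over $\mathbb Q$.

Suppose a real Born machine of size $S-N-1$ represents such a $Q_\theta$. By Lemma 4 and (B1), each $g_y(\xi)$ is, up to sign, the value of an integer polynomial of degree at most $S$ at one common point $u\in\mathbb R^{16S}$. All the products then lie in the rational span of the monomials in $u$ of degree at most $SM$. Hence

$$
2^M\le(SM+1)^{16S}.
$$

Either $S\ge M$, or this inequality gives $S\ge M/[16\log(M^2+1)]$. In both cases $S-N-1\ge2^{N/11}$ for large $N$. ∎

### 2. The upper bound

We use the fact that elementary functions can be evaluated to $b$ bits by Boolean circuits of size $b\,(\log b)^{O(1)}$ [20,21]. Work with precision $b=C'\log(1/\varepsilon)$ for a large constant $C'$, so that $b=O(N)$.

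Prepare the uniform superposition of the Bell outcomes and coins. Compute the products $E_i$ and their signs into work qubits, using $O(N)$ gates. Then compute $\varphi(r)$ from (B1) by $O(Nd)$ controlled additions of $b$-bit constants. This costs $O(Ndb)$ gates and introduces error $O(Nd\,2^{-b})$.

Conditioned on $r$, only $L+3$ non-idle output bits remain. Their probabilities are fixed trigonometric polynomials in $\varphi(r)$, determined by $E_{\rm last}$. Mix this conditional distribution with weight $\varepsilon/2$ of the uniform one, so that all its probabilities are $\Omega(\varepsilon)$.

Its square-root state is prepared by a constant number of controlled rotations, whose angles are elementary functions of these probabilities [22]. Computing the angles reversibly and applying the rotations bit by bit costs $O(b^2)$ gates. For large $C'$, the total error is at most $\varepsilon$.

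All work qubits contain functions of $r$ alone, so they can be uncomputed exactly. The size is $O(Ndb+b^2)=O(Nd\log(1/\varepsilon))$. ∎
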